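# Learning to Sample Fibers with Finitely Many Rejected Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact goodness-of-fit tests for log-affine models need a sample from a fiber, the set of nonnegative integer tables with given sufficient statistics. Gvozdanović and Petrović train a fiber sampler by an actor-critic method with a generalized advantage estimator and shared features. They state that it converges asymptotically to an approximately optimal policy. We prove an exact, finite-time theorem for a modified sampler, which has a masked softmax policy and a regularized actor.

With constant step sizes, the expected number of rejected proposals in the whole infinite run has a polynomial bound. The bound involves neither the size of the fiber nor a mixing time. Almost surely the output policy is exactly optimal after finitely many updates, and it converges to simple random walk on the fiber graph. The law of the entire training trajectory has bounded relative entropy with respect to that walk. Counterexamples show that the original hypotheses guarantee neither global optimality nor a usable sampler.

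## 1 Introduction

Let $s_0\in\mathbb Z^d_{\ge0}$ be an observed table of counts, and let $M$ be the design matrix of a log-affine model. An exact test of the model compares $s_0$ with the other points of its *fiber*
$$\mathcal F_M(Ms_0)=\{s\in\mathbb Z^d_{\ge 0}: Ms=Ms_0\}.$$
The fiber is usually too large to list, so it is explored by a random walk with steps in $\ker_{\mathbb Z}M$ [6].

Gvozdanović and Petrović [9] learn such a walk by penalizing the moves that leave the fiber. Their main result, [9, Theorem 4.1], states that their Actor-Critic Sampler converges to an approximately optimal policy. It assumes compact parameter sets and ergodicity, and it gives no rate. It also does not say which optimal policy is found. This matters for testing, because a policy that alternates between two tables forever is optimal. We address the following.

**Problem.** *Train an actor-critic sampler so that it reaches an exactly optimal policy that explores the fiber, with a total penalty that does not grow with the size of the fiber.*

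The plan of the paper is this.

- In §2 we recall the Markov decision process of [9] and single out one optimal policy.
- In §3 we define the algorithm. It keeps the reward, the generalized advantage estimator (GAE), the critic and the shared feature extractor of [9]. It replaces the rounded Gaussian by a masked softmax and adds a regularizer to the actor.
- In §4 we state the convergence theorem and its consequences for sampling. An example follows in §5.
- Appendices A–C contain the proofs. Appendix D shows why the algorithm has to be changed.

**Interpretation of results.** Theorem 4.1 strengthens the conclusion of [9] in three ways. First, the expected total penalty is finite. For one choice of constants it is $O(K^5(dq)^4)$, where $K$ is the rollout length and $q$ is the largest entry of a move. Second, the last iterate becomes exactly optimal at every reachable state. Third, the limit is identified, and it uses every admissible move. Ergodic behavior is now a conclusion, and neither the critic nor the output layer has to be confined to a compact set.

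**Practical considerations.** The theorem does not cover the algorithm of [9] unchanged. Proposition D.1 shows that global convergence can fail under the hypotheses made there. Our policy scores every move in the action set, so a step takes polynomial time only when that set has polynomial size. We do not claim that learning is cheaper than checking an explicit list of moves. As in [9], the user chooses the action set, and the sampler explores the part of the fiber that these moves connect.

**Related literature.** The closest analysis is that of Mousavi-Hosseini and Erdogdu [15]. They prove perceptron-type mistake bounds, up to logarithmic factors, for policy gradient under a margin condition, and they also resample after a failure. In their setting the features are frozen, each context has one correct answer, and there is no critic. Zabounidis et al. [22] show that penalties combined with shared features can suppress valid actions. Lochab, Li and Zhang [14] propose the uniform law on correct answers as the target of policy optimization. Coons and Zucal [4] apply the sampler of [9] to graphs with prescribed curvature.

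### 1.1 Historical context for the method

Several of our tools are classical. The potential for the actor comes from the perceptron argument of Novikoff [17], which Brutzkus et al. [1] extended to leaky ReLU networks. The gradient of our regularizer is a weighted form of the update of Collins [3]. The inequality for the critic is the worst-case energy bound for the least mean squares rule [2, 11]. Our mask is known in language modeling as min-$p$ truncation [16]. The comparison of Markov chains in §4 follows Peskun [19].

### 1.2 State of the art of actor-critic convergence

For tabular policies, Hamza and Chen [10] and Kumar et al. [12] reach an $\varepsilon$-optimal policy with $\tilde O(\varepsilon^{-2})$ samples. Labbi et al. [13] obtain order $\varepsilon^{-1}$ for the tabular entropy-regularized problem. These bounds grow with the number of states, which here is the size of the fiber. Neural results such as [8] need mixing assumptions and carry approximation errors. Recent analyses involving GAE use an abstract critic of bounded bias [7] or a separately parametrized critic [21]. Constant regret is known for optimistic value-based methods under conditions on the features [18].

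Those results concern general classes of decision processes, whereas ours uses the structure of the fiber process. For that process we know of no earlier actor-critic result that gives finite total penalty, exact optimality in finite time, or a connected limit.

## 2 The Markov decision process

### Fiber basics

Assume that the fiber is finite. Fix a finite set of moves $\mathcal A=-\mathcal A\subset\ker_{\mathbb Z}M$ and put $q=\max_{a\in\mathcal A}\|a\|_\infty$. In [9] the moves are combinations of a lattice basis with bounded coefficients.

A move $a$ is *admissible* at $s$ if $a\ne0$ and $s+a\ge0$. Let $\mathcal A(s)$ be the set of these moves, and let $\deg(s)=|\mathcal A(s)|$. The *fiber graph* joins $s$ to $s+a$ for $a\in\mathcal A(s)$. Let $\mathcal S$ be the component of $s_0$, and assume $|\mathcal S|\ge2$. If $\mathcal A$ contains a Markov basis, then $\mathcal S$ is the whole fiber.

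### Rewards and optimal policies

**Definition 2.1 (Fiber sampling process).** The states are $\mathcal S$, the actions are $\mathcal A$, and the discount factor is $\gamma\in[0,1)$. The reward is that of [9]:
$$R(s,a)=\sum_{i=1}^d\min\{s_i+a_i,0\}-d\,\mathbf 1\{a=0\}.$$
An admissible move leads to $s+a$. Any other move leaves the state unchanged. The value of a policy is $V^\pi(s)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tR(S_t,A_t)\mid S_0=s]$.

Thus $R=0$ on admissible moves and $R\le-1$ on all others. The optimal value is $0$, and a policy attains it at every state exactly when it uses only admissible moves. Our target is the optimal policy
$$\pi^*(a|s)=\frac{\mathbf 1\{a\in\mathcal A(s)\}}{\deg(s)},$$
which is simple random walk on $\mathcal S$.

### How the agent moves during training

The sampler of [9] discards an infeasible move and draws again. We use this rule during training, in the following form.

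**Definition 2.2 (Training step).** At state $S_t$, with current policy $\pi$:

1. Draw a *proposal* $A_t\sim\pi(\cdot|S_t)$ and record $R_t=R(S_t,A_t)$.
2. If $A_t$ is admissible, put $X_t=A_t$. Otherwise the proposal is *rejected*, and $X_t$ is drawn afresh from $\pi(\cdot|S_t)$ conditioned on $\mathcal A(S_t)$. If that set has probability zero, $X_t$ is uniform on it.
3. Draw an independent uniform *probe* $B_t\in\mathcal A$, which is not executed.
4. Move to $S_{t+1}=S_t+X_t$.

Each step checks two moves for admissibility. A rejection costs at most $|\mathcal A|$ further checks, by sampling without replacement.

## 3 Actor-critic algorithm for fiber sampling

### 3.1 The policy

The actor parameter is $\theta=(w,\vartheta)$. Here $w$ ranges over a Euclidean space, and $\vartheta$, which may be absent, ranges over a closed convex set $\Theta$. The network produces shared features $\phi_\theta(s)$ and logits $f_\theta(s,a)$.

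Let $a^\sharp$ maximize $f_\theta(s,\cdot)$, with a fixed rule for ties. Define the *gap* of a move and the policy by
$$g_\theta(s,a)=f_\theta(s,a^\sharp)-f_\theta(s,a),\qquad \pi_\theta(a|s)\propto e^{-g_\theta(s,a)}\,\mathbf 1\{g_\theta(s,a)\le1\}.$$
The mask depends only on the learned logits. Every move in the support of $\pi_\theta(\cdot|s)$ has probability at least $1/(3|\mathcal A|)$.

We differentiate with the mask and $a^\sharp$ held fixed. The score $\nabla_\theta\ln\pi_\theta(a|s)$ is then
$$\psi_\theta(s,a)=\nabla f_\theta(s,a)-\sum_b\pi_\theta(b|s)\nabla f_\theta(s,b),$$
and we use this formula for masked moves too.

**Assumption 3.1.** There are a number $D\ge\max\{1,\max|R|\}$ and a vector $w^*$ with $\|w^*\|\le D$ such that the following hold for all $\theta,s,a$.

- **(A1)** $\|\phi_\theta(s)\|^2\le D$ and $\|\nabla_wf_\theta(s,a)\|\le D$.
- **(A2)** $\langle w,\nabla_wf_\theta(s,a)\rangle=f_\theta(s,a)$.
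- **(A3)** The number $\ell_\theta(s,a)=\langle w^*,\nabla_wf_\theta(s,a)\rangle$ is $0$ if $a\in\mathcal A(s)$, and is at most $R(s,a)$ otherwise.
- **(A4)** For each $\varrho<\infty$ there is $\Lambda=\Lambda(\varrho)$ such that, on $\{\|w\|\le\varrho\}\times\Theta$, the logits are $\Lambda$-Lipschitz in $\theta$ and $\|\nabla_\theta f_\theta\|\le\Lambda$.

We call the network *exact* if $\ell_\theta=R$ for all $\theta$.

The algorithm does not use $w^*$, and the assumption places no restriction on the fiber. To see this, encode states and moves by $0/1$ vectors of length $dq+1$:
$$x_0(s)=1,\quad x_{ij}(s)=\mathbf 1\{s_i<j\},\qquad y_0(a)=\mathbf 1\{a=0\},\quad y_{ij}(a)=\mathbf 1\{a_i\le-j\},$$
where $1\le i\le d$ and $1\le j\le q$.

**Claim 3.1.** *For every $M$, $s_0$ and $\mathcal A$, the following networks satisfy Assumption 3.1.*

*(i) (Deep extractor with a skip connection.) Let $\Theta$ be compact. Let $h_\vartheta(s)$ be any network that is continuously differentiable in $\vartheta$ and has $\|h_\vartheta(s)\|\le1$. Let $\iota(a)$ be any embedding of the moves with $\|\iota(a)\|\le1$. For a matrix $w$, put*
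$$\phi_\theta(s)=(x(s),h_\vartheta(s)),\qquad f_\theta(s,a)=\phi_\theta(s)^{T}\,w\,(y(a),\iota(a)).$$
*This network is exact, with $D=dq+2$.*

*(ii) (Trained hidden layer without a skip connection.) Let $\rho(t)=\max\{t,\mu t\}$ with $0<\mu\le1$, and set $\rho'(0)=1$. For each coordinate $r$ of $y$, let $h_r(s)=\rho(\langle w_r,x(s)\rangle)$. Put*
$$\phi_\theta(s)=\tanh h(s),\qquad f_\theta(s,a)=\langle y(a),h(s)\rangle .$$
*Here $D=(dq+2)/\mu$.*

The proof is in Appendix A. In both networks, $w=0$ gives the uniform policy on all of $\mathcal A$.

### 3.2 The actor

Parameters are held fixed during a rollout of $K$ training steps. Inside rollout $n$ we number the steps $k=0,\dots,K-1$ and drop the subscript $\theta_n$. The critic's estimate is $V(s)=\omega_n^T\phi(s)$. For $\lambda\in[0,1]$, the truncated GAE [20] is
$$\hat A_k=\sum_{l=k}^{K-1}(\gamma\lambda)^{l-k}\delta_l,\qquad \delta_l=R_l+\gamma V(S_{l+1})-V(S_l).$$
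The regularizer is the squared gap of the admissible moves just seen:
$$u_k=g(S_k,X_k)^2+\mathbf 1\{B_k\in\mathcal A(S_k)\}\,g(S_k,B_k)^2 .$$
It and its gradient vanish at $w=0$, so by itself it teaches the agent nothing about admissibility.

**Definition 3.1 (Actor update).** For $\kappa\in(0,1]$ and $\chi\in\{0,1\}$, set
$$\theta_{n+1}=\Pi\Big(\theta_n+\frac\alpha K Z_n\Big),\qquad Z_n=\sum_{k=0}^{K-1}\Big[\hat A_k\,\psi(S_k,A_k)-\frac\kappa2\nabla_\theta u_k+\chi\,|R_k|\,\psi(S_k,X_k)\Big].$$
Here $\Pi$ is the projection onto $\{\|w\|\le\varrho\}\times\Theta$, and $\varrho=\infty$ is allowed.

The first term is the actor update of [9]. The last term is optional. It gives a bonus to the move that replaces a rejected proposal, and it removes $|\mathcal A|$ from the penalty bound.

### 3.3 The critic

Put $G_k=\sum_{j=k}^{K-1}\gamma^{j-k}R_j$ and $\xi_k=\phi(S_k)-\gamma^{K-k}\phi(S_K)$.

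**Definition 3.2 (Critic update).**
$$\omega_{n+1}=\omega_n-\beta\sum_{k=0}^{K-1}\big(\omega_n^T\xi_k-G_k\big)\xi_k .$$

This is the critic update of [9], written with the sign that decreases its objective.

### 3.4 The actor-critic algorithm

Start at $s_0$ with fixed parameters $\theta_0,\omega_0$. Run a rollout, apply both updates, and continue from the current state. The *output policy* $\hat\pi_n$ is defined like $\pi_{\theta_n}$, with the mask $\{g\le1/2\}$ in place of $\{g\le1\}$. In the *episodic* variant, every rollout starts again at $s_0$.

## 4 Convergence analysis

Let $H=\sum_{j<K}\gamma^j\le\min\{K,(1-\gamma)^{-1}\}$. Put $\eta=1$ if $\chi=1$, and $\eta=\min\{1/(3|\mathcal A|),\,\kappa/D^2\}$ if $\chi=0$. Define
$$z=\frac{44H^4}{\kappa\eta},\qquad C=\frac{K\|w_0-zw^*\|^2}{2\alpha\kappa}+\frac{16H^2\|\omega_0\|^2}{\beta\kappa^2}.$$

**Theorem 4.1.** *Let Assumption 3.1 hold. If $\chi=0$, assume also that the network is exact. Take any $\gamma\in[0,1)$, $\lambda\in[0,1]$, $K\ge1$ and $\kappa\in(0,1]$, any initial parameters, and*
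$$0<\alpha\le\frac1{48D^2},\qquad 0<\beta\le\frac1{4KD},\qquad \max\{zD,\|w_0\|\}\le\varrho\le\infty .$$

**(a) Finite total penalty.** *The expected number of rejected proposals and the expected total penalty are both at most*
$$\mathbb E\sum_{t=0}^\infty R_t^2\le\frac{\kappa^2C}{22H^4}.$$
*For $w_0=0$ and $\omega_0=0$, the right side is at most $44KH^4D^2/(\alpha\kappa\eta^2)$. This part also holds for the episodic variant.*

**(b) The training trajectory.** *Let $\mathbb P$ be the law of $(S_t)_{t\ge0}$, and let $\mathbb P^*$ be the law of simple random walk from $s_0$. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^*)\le8|\mathcal A|\,C .$$

**(c) The last iterate.** *Almost surely, $\hat\pi_n$ is exactly optimal at every state of $\mathcal S$ for all large $n$, and $\hat\pi_n\to\pi^*$.*

*For a quantitative form, let $\varrho<\infty$ and $0<\delta<1/2$. Put $L=\lceil2t_{\rm hit}\rceil$, where $t_{\rm hit}$ is the largest expected hitting time of simple random walk on $\mathcal S$. The expected number of $n$ for which*
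$$e^{-\delta}\pi^*\le\hat\pi_n\le e^{\delta}\pi^* \tag{1}$$
*fails at some pair $(s,a)$ is at most $128\,CL(|\mathcal A|+L\Lambda^4)/\delta^2$.*

For example, take network (i) with
$$w_0=0,\quad\omega_0=0,\quad\kappa=\chi=1,\quad\alpha=1/(48D^2). \tag{2}$$
The bound in (a) is then at most $2112\,KH^4(dq+2)^4$. It does not depend on the margins, the size of the fiber, the number of moves, or the depth and width of the extractor.

By (b), $\mathbb P$ is absolutely continuous with respect to $\mathbb P^*$. Hence the training trajectory almost surely visits each point of $\mathcal S$ with limiting frequency proportional to its degree.

**Proof intuition.** We never show that the critic tracks the value of the current policy, which the moving features may be unable to represent. Instead we use that the optimal value is zero, and that $\omega=0$ represents it for any features. This bounds the total squared advantage estimate by the total squared penalty.

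Resampling makes the executed move independent of the penalty just received. So the critic's errors have mean zero in the direction $w^*$, and rejections push the actor in that direction on average. The regularizer absorbs the errors in the other directions. These facts combine into one nonnegative supermartingale. A hitting argument then passes from the visited states to all states.

**Corollary 4.1 (Sample complexity).** *Let $0<\varepsilon<1$. Run the episodic variant with the choices (2) and $K=\lceil(1-\gamma)^{-1}\ln\frac{2D}{(1-\gamma)\varepsilon}\rceil$. After*
$$\tilde O\big(D^5(1-\gamma)^{-7}\varepsilon^{-1}\big)$$
*training steps, a uniformly chosen iterate satisfies $\mathbb E\,V^{\pi_{\theta_n}}(s_0)\ge-\varepsilon$.*

To pass to the uniform distribution, let $\Delta=\max_s\deg(s)$. The *lazy maximum-degree walk* moves to each neighbor with probability $1/(2\Delta)$. The *Diaconis–Sturmfels chain* moves to each neighbor with probability $1/|\mathcal A|$. Both otherwise stay in place, and both have the uniform stationary law on $\mathcal S$.

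**Corollary 4.2 (Uniform sampling).** *Assume the setting of Theorem 4.1.*

*(a) Suppose that the lazy maximum-degree walk is within $\varepsilon$ of uniform in total variation after $L$ steps, from every start. If $T\ge4|\mathcal A|CL/\varepsilon^2$, then the first $T+L$ training steps yield a point whose law is within $2\varepsilon$ of uniform on $\mathcal S$.*

*(b) Whenever (1) holds, the Metropolis–Hastings chain with proposal $\hat\pi_n$ and uniform target is irreducible on $\mathcal S$. Its spectral gap $1-\lambda_2$ is at least $e^{-\delta}|\mathcal A|/\Delta$ times that of the Diaconis–Sturmfels chain.*

## 5 An example

Consider $m\times m$ tables whose row and column sums all equal one. Let $\mathcal A$ consist of the $2\binom m2^2$ basic moves on $2\times2$ subtables. The fiber has $m!$ points, so tabular actor-critic bounds are superexponential in $m$.

Here $d=m^2$ and $q=1$. With network (i) and the choices (2), the expected number of rejections is $O(K^5m^8)$. The limit $\pi^*$ applies a random transposition, and its lazy version mixes in $O(m\log m)$ steps for fixed $\varepsilon$ [5]. For fixed $K$ and $\varepsilon$, Corollary 4.2(a) therefore gives a nearly uniform table after polynomially many training steps. Every degree equals $\binom m2$, so the factor $|\mathcal A|/\Delta$ in Corollary 4.2(b) is $m(m-1)$.

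## Appendix A. Feature vector bounds

*Proof of Claim 3.1.* Since $s_i\ge0$ and $|a_i|\le q$, the number $-\min\{s_i+a_i,0\}$ counts the $j\in\{1,\dots,q\}$ with $s_i<j\le-a_i$. Hence
$$R(s,a)=-\sum_rc_r\,x_r(s)\,y_r(a),\qquad c_0=d,\quad c_{ij}=1 .$$
Moreover $|R|\le dq$, $\|c\|\le dq+2$, and $\|x\|^2,\|y\|^2\le dq+1$.

(i) The logit is linear in $w$, with gradient $\phi_\theta(s)(y(a),\iota(a))^T$. This gives (A1) and (A2). Let $w^*$ be $-\operatorname{diag}(c)$ on the $(x,y)$ block and zero elsewhere. Then $\ell_\theta=R$. Property (A4) holds because the gradient is continuous on a compact convex set and there are finitely many pairs $(s,a)$.

(ii) We have $\nabla_{w_r}f=y_r(a)\,\rho'_r\,x(s)$, where $\rho_r'=\rho'(\langle w_r,x(s)\rangle)\in\{\mu,1\}$. This gives (A1), and (A4) with $\Lambda=D$, since $\rho$ is $1$-Lipschitz. The identity $\rho(t)=t\rho'(t)$ gives (A2). Let $w_r^*$ be $-c_r/\mu$ times the $r$th unit vector. Then
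$$\ell_\theta(s,a)=-\sum_r(\rho'_r/\mu)\,c_r\,x_r(s)\,y_r(a).$$
Every term vanishes when $a$ is admissible, and $\rho_r'/\mu\ge1$. This gives (A3). ∎

## Appendix B. Convergence: proof of Theorem 4.1

Let $\mathcal I_t$ be the history just before $A_t$ is drawn, including $S_t$ and the parameters then in force. Let $\mathbb E_n$ denote expectation given the history at the start of rollout $n$. A finite stretch of the algorithm has finitely many outcomes, so every quantity attached to it is integrable.

Within a rollout, regard $R$, $G$ and $\hat A$ as vectors in $\mathbb R^K$, and put $U=\sum_ku_k$. Write $Z^w$ for the $w$-component of $Z_n$.

**Lemma B.1 (Energy of the critic).** *On every rollout,*
$$\|\hat A\|^2\le10H^4\|R\|^2+\frac{8H^2}\beta\big(\|\omega_n\|^2-\|\omega_{n+1}\|^2\big).$$

*Proof.* Put $Y_k=\omega_n^T\xi_k$ and $Y_K=0$. By (A1), $\sum_k\|\xi_k\|^2\le4KD\le1/\beta$. Expanding the square and using Cauchy–Schwarz,
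$$\|\omega_{n+1}\|^2-\|\omega_n\|^2\le-2\beta\langle Y-G,Y\rangle+\beta\|Y-G\|^2=\beta\big(\|G\|^2-\|Y\|^2\big).$$
The vector $G$ is a sum of shifts of $R$ with weights $\gamma^j$, so $\|G\|\le H\|R\|$. In the same way, $\hat A$ has norm at most $H$ times that of $(\delta_l)_l$. Since $\delta_l=R_l+\gamma Y_{l+1}-Y_l$, we get
$$\|\hat A\|^2\le H^2(\|R\|+2\|Y\|)^2\le2H^2\|R\|^2+8H^2\|Y\|^2 .$$
Substitute the bound on $\|Y\|^2$ from the first display and use $H\ge1$. ∎

**Lemma B.2 (Progress of the actor).** *For any value of the critic,* $\ \mathbb E_n\langle w^*,Z^w\rangle\ge\eta\,\mathbb E_n\|R\|^2$.

*Proof.* Fix a step $k$, condition on the history before $A_k$ is drawn, and suppress $S_k$. Let $p$ be the probability that $A_k$ is admissible. Put $\bar r=\mathbb E R_k$ and $\bar\ell=\mathbb E\,\ell(A_k)$, so that $\langle w^*,\psi^w(a)\rangle=\ell(a)-\bar\ell$.

Let $O$ equal $A_k$ if the proposal is rejected, and a dummy symbol otherwise. By Definition 2.2, the conditional law of $X_k$ is the same for every value of $O$. So $O$ and $X_k$ are independent.

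The parameters are frozen during the rollout. Hence $\hat A_k-R_k$ is a function of $X_k$ and of the fresh randomness of later steps, and it is independent of $O$. By (A3), $\ell(A_k)$ is a function of $O$. Therefore
$$\mathbb E\big[(\hat A_k-R_k)(\ell(A_k)-\bar\ell)\big]=0 .$$
Since $\ell(X_k)=0$, the GAE term and the bonus term of step $k$ together contribute
$$\mathbb E[R_k\,\ell(A_k)]-(1-\chi)\,\bar r\,\bar\ell \tag{3}$$
in expectation. The regularizer contributes
$$\kappa\big(g(X_k)+\mathbf 1\{B_k\in\mathcal A(S_k)\}g(B_k)\big)\,|\ell(a^\sharp)|\ \ge0. \tag{4}$$

If $\chi=1$, then (3) is at least $\mathbb ER_k^2$, because $\ell\le R\le0$.

If $\chi=0$, then $\ell=R$. Cauchy–Schwarz gives $\bar r^2\le(1-p)\mathbb ER_k^2$, so (3) is at least $p\,\mathbb ER_k^2$. When $p>0$ we have $p\ge1/(3|\mathcal A|)\ge\eta$. When $p=0$, the move $a^\sharp$ is inadmissible and $g(X_k)>1$. Then (4) is at least $\kappa\ge\kappa D^{-2}\,\mathbb ER_k^2\ge\eta\,\mathbb ER_k^2$.

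In every case step $k$ contributes at least $\eta\,\mathbb ER_k^2$. Apply $\mathbb E_n$ and sum over $k$. ∎

**Lemma B.3 (Growth of the actor).** *We have*
$$\mathbb E_n\langle w_n,Z^w\rangle\le\mathbb E_n\Big[\frac{\|\hat A\|^2}\kappa+\frac54\|R\|^2-\frac{3\kappa}4U\Big] \tag{5}$$
*and*
$$\|Z^w\|^2\le12KD^2\big(\|\hat A\|^2+\|R\|^2+2\kappa U\big). \tag{6}$$
*If $\varrho<\infty$, then (6) holds for the full vector $Z_n$ with $\Lambda$ in place of $D$.*

*Proof.* Let $\bar g_k=\sum_a\pi(a|S_k)g(S_k,a)$, which lies in $[0,1]$ because of the mask. By (A2),
$$\langle w_n,\psi^w(S_k,a)\rangle=\bar g_k-g(S_k,a),\qquad\langle w_n,\tfrac12\nabla_wu_k\rangle=u_k .$$
Put $\zeta_k=\bar g_k-g(S_k,A_k)$. Since $|R_k|\le R_k^2$, step $k$ contributes to $\langle w_n,Z^w\rangle$ at most
$$\hat A_k\zeta_k-\kappa u_k+R_k^2\le\frac{\hat A_k^2}\kappa+\frac\kappa4\zeta_k^2-\kappa u_k+R_k^2 .$$
If $A_k$ is admissible, then $A_k=X_k$. Otherwise $g(S_k,A_k)^2\le1\le R_k^2$. In both cases $g(S_k,A_k)^2\le u_k+R_k^2$. A conditional variance is at most the conditional second moment, so $\mathbb E_n\zeta_k^2\le\mathbb E_n[u_k+R_k^2]$. This proves (5).

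The vector $Z^w$ is a sum of $3K$ vectors. By (A1), the three from step $k$ have squared norms at most $4D^2\hat A_k^2$, $8D^2\kappa^2u_k$ and $4D^2R_k^2$. Cauchy–Schwarz gives (6). The bound for $Z_n$ follows in the same way from (A4). ∎

**Proof of part (a).** Define
$$\mathcal L_n=\frac K{2\alpha}\|w_n-zw^*\|^2+\frac{16H^2}{\kappa\beta}\|\omega_n\|^2,$$
so that $\mathcal L_0=\kappa C$. The point $zw^*$ lies in the ball of radius $\varrho$, so projecting does not increase the distance to it. The first term of $\mathcal L_n$ therefore increases by at most
$$\langle w_n,Z^w\rangle-z\langle w^*,Z^w\rangle+\frac\alpha{2K}\|Z^w\|^2 .$$
By (6) and $6\alpha D^2\le1/8$, the last summand is at most $(\|\hat A\|^2+\|R\|^2)/8+\kappa U/4$. By Lemma B.2 and (5), the conditional mean of the whole expression is then at most
$$\mathbb E_n\Big[\frac2\kappa\|\hat A\|^2+(2-z\eta)\|R\|^2-\frac\kappa2U\Big].$$
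Now apply Lemma B.1. Its critic terms cancel the change in the second term of $\mathcal L_n$. Since $20H^4/\kappa+2\le22H^4/\kappa$ and $z\eta=44H^4/\kappa$, we obtain
$$\mathbb E_n\mathcal L_{n+1}\le\mathcal L_n-\mathbb E_n\Big[\frac{22H^4}\kappa\|R\|^2+\frac\kappa2U\Big]. \tag{7}$$
Summing (7), and then summing Lemma B.1, gives
$$\mathbb E\sum_tR_t^2\le\frac{\kappa^2C}{22H^4},\qquad\mathbb E\sum_tu_t\le2C,\qquad\mathbb E\sum_t\hat A_t^2\le\Big(\frac{10}{22}+\frac12\Big)\kappa^2C\le C. \tag{8}$$
For $w_0=0$ and $\omega_0=0$ we have $C\le Kz^2D^2/(2\alpha\kappa)$, which gives the stated constant. The starting state of a rollout played no role, so the episodic variant is covered. ∎

Let $k_t$ be the relative entropy of the law of $X_t$ given $\mathcal I_t$ with respect to $\pi^*(\cdot|S_t)$.

**Lemma B.4 (One-step entropy).** $\ k_t\le4|\mathcal A|\,\mathbb E[u_t\mid\mathcal I_t]$.

*Proof.* Let $N=\deg(S_t)$, and let $m$ be the average of $g(S_t,b)^2$ over $b\in\mathcal A(S_t)$. The probe gives $\mathbb E[u_t\mid\mathcal I_t]\ge Nm/|\mathcal A|$. So it suffices to show that $k_t\le4Nm$.

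If $m>1/4$, then $k_t\le\ln N\le4Nm$.

If $m\le1/4$, put $v(b)=e^{-g(S_t,b)}\mathbf 1\{g(S_t,b)\le1\}$. Then $0\le1-v\le g$. Under the uniform law on $\mathcal A(S_t)$, the function $v$ thus has mean $\bar v\ge1-\sqrt m\ge1/2$ and variance at most $m$. The law of $X_t$ is proportional to $v$. Relative entropy is at most the chi-square divergence, so $k_t\le m/\bar v^2\le4m$. ∎

**Proof of part (b).** Lemma B.4 and (8) give
$$\mathbb E\sum_tk_t\le8|\mathcal A|C. \tag{9}$$
Fix $t$ and $L$. By the chain rule and convexity of relative entropy, the conditional law of $(S_t,\dots,S_{t+L})$ given $\mathcal I_t$ has relative entropy at most
$$J_{t,L}=\mathbb E\Big[\sum_{j<L}k_{t+j}\,\Big|\,\mathcal I_t\Big] \tag{10}$$
with respect to simple random walk from $S_t$. Take $t=0$ and let $L\to\infty$. ∎

For the parameters in force at time $t$, define the error at a state by
$$e_t(s)=\max\Big\{\max_{a\in\mathcal A(s)}g(s,a),\ \max_{a\in\mathcal A\setminus\mathcal A(s)}\big(1-g(s,a)\big)_+\Big\},$$
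where an empty maximum is zero. Put $v_t=\max_s|e_{t+1}(s)-e_t(s)|$.

**Lemma B.5 (Visited states and slow variation).** *If $\varrho<\infty$, then*
$$\mathbb E\sum_te_t(S_t)^2\le7|\mathcal A|C,\qquad\mathbb E\sum_tv_t^2\le\Lambda^4C .$$

*Proof.* Each admissible move is probed with probability $1/|\mathcal A|$. Each inadmissible move with gap below $1$ is proposed with probability at least $1/(3|\mathcal A|)$, and then $R_t^2\ge1$. Hence
$$e_t(S_t)^2\le3|\mathcal A|\,\mathbb E[u_t+R_t^2\mid\mathcal I_t].$$
The first bound follows from (8).

The number $v_t$ is zero except at the end of a rollout. By (A4) the gaps are $2\Lambda$-Lipschitz in $\theta$. At the end of rollout $n$, Lemma B.3 therefore gives
$$v_t^2\le4\Lambda^2\frac{\alpha^2}{K^2}\|Z_n\|^2\le48\alpha^2\Lambda^4\big(\|\hat A\|^2+\|R\|^2+2U\big).$$
By (8) the expected sum is at most $288\alpha^2\Lambda^4C$. Finally, $\alpha\le1/48$. ∎

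**Proof of part (c).** Suppose that $\max_se_t(s)\le\delta<1/2$. Then every admissible move has gap at most $\delta$, and every other move has gap at least $1-\delta>1/2$. The output mask retains exactly $\mathcal A(s)$, with weights in $[e^{-\delta},1]$, so (1) holds. It remains to count the times at which $\max_se_t(s)>\delta$.

First let $\varrho<\infty$. At such a time $t$, choose an $\mathcal I_t$-measurable state $s$ with $e_t(s)>\delta$. By Markov's inequality, simple random walk from $S_t$ visits $s$ within $L$ steps with probability at least $1/2$. By (10) and Pinsker's inequality, the training trajectory does so with conditional probability at least
$$\tfrac12-\sqrt{J_{t,L}/2}\ \ge\ \tfrac14-\tfrac12J_{t,L}.$$
If $S_{t+j}=s$ for some $j\le L$, then $\delta<e_{t+j}(S_{t+j})+\sum_{i<j}v_{t+i}$. This implies $\delta^2<2Q_t$, where
$$Q_t=\sum_{j=0}^Le_{t+j}(S_{t+j})^2+L\sum_{j<L}v_{t+j}^2 .$$
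So the conditional probability of the visit is at most $2\,\mathbb E[Q_t\mid\mathcal I_t]/\delta^2$. Comparing the two bounds gives
$$\mathbf 1\{\max_se_t(s)>\delta\}\le2J_{t,L}+\frac8{\delta^2}\,\mathbb E[Q_t\mid\mathcal I_t].$$
Take expectations and sum over $t$. By (9), Lemma B.5 and $L+1\le2L$, the total is at most
$$16L|\mathcal A|C+\frac8{\delta^2}\big(14L|\mathcal A|C+L^2\Lambda^4C\big)\le\frac{128\,CL(|\mathcal A|+L\Lambda^4)}{\delta^2}.$$
This is the quantitative claim. In particular, almost surely (1) fails only finitely often for each $\delta=1/3,1/4,\dots$. Hence $\hat\pi_n$ is eventually optimal and converges to $\pi^*$.

Now let $\varrho=\infty$. By (7), $\mathcal L_n$ is a nonnegative supermartingale, so $\sup_n\|w_n\|<\infty$ almost surely. For each integer radius at least $\max\{zD,\|w_0\|\}$, run the projected algorithm with the same random numbers. Almost surely all of these countably many runs satisfy the conclusion. The unprojected run coincides with every one whose radius exceeds $\sup_n\|w_n\|$, so it satisfies the conclusion too. ∎

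## Appendix C. Proofs of the corollaries

*Proof of Corollary 4.1.* Until the first rejection, rollout $n$ has the law of the process of Definition 2.1 under $\pi_{\theta_n}$. The conditional probability of a rejection in that rollout is at most $\mathbb E_n\|R\|^2$. Hence
$$-V^{\pi_{\theta_n}}(s_0)\le\frac D{1-\gamma}\big(\mathbb E_n\|R\|^2+\gamma^K\big).$$
By the choice of $K$, the term with $\gamma^K$ contributes at most $\varepsilon/2$. Average over $n<N$ and apply Theorem 4.1(a). The other term contributes at most $2112KH^4D^5/((1-\gamma)N)$. So $N=\lceil4224KH^4D^5/((1-\gamma)\varepsilon)\rceil$ rollouts suffice, and they take $NK$ steps. ∎

*Proof of Corollary 4.2.* (a) Take a path of simple random walk and hold it at each point $s$ for an independent geometric time with success probability $\deg(s)/(2\Delta)$. The result is the lazy maximum-degree walk. Its position at time $L$ uses at most $L$ steps of the path.

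Apply this construction to $(S_\tau,\dots,S_{\tau+L})$, where $\tau$ is independent and uniform on $\{0,\dots,T-1\}$. By (9), $\mathbb EJ_{\tau,L}\le8|\mathcal A|CL/T\le2\varepsilon^2$. By Pinsker's and Jensen's inequalities, the law of this segment is within $\varepsilon$ of that of simple random walk from $S_\tau$. The triangle inequality finishes the proof.

(b) The Metropolis–Hastings chain moves from $s$ to its neighbor $s+a$ with probability
$$\min\{\hat\pi_n(a|s),\ \hat\pi_n(-a|s+a)\}\ge e^{-\delta}/\Delta .$$
It is therefore symmetric and irreducible. Its Dirichlet form is at least $e^{-\delta}|\mathcal A|/\Delta$ times that of the Diaconis–Sturmfels chain, and both chains have the uniform stationary law. The variational formula for the spectral gap gives the claim. ∎

## Appendix D. Exploration of failure

The first example shows that compactness, smoothness and ergodicity do not imply global convergence for the rounded Gaussian policy.

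Take $M=(1,1)$, $s_0=(1,0)$, the basis vector $(-1,1)$, and coefficients in $\{-2,\dots,2\}$. The shared feature is $\phi(s)=s_1-s_2\in\{\pm1\}$. The policy rounds a $\mathcal N(\theta\phi(s),\sigma^2)$ variable to the nearest coefficient, with $\theta\in[-2,2]$. The critic is $\omega\phi(s)$, with $\omega$ in a fixed compact interval. Use the updates of [9] with $K=1$, projected onto these intervals, and actor steps $\alpha_t=\alpha_0t^{-2/3}$. Every policy is positive, smooth in $\theta$, and induces an ergodic chain in Definition 2.1.

**Proposition D.1.** *For every $\varepsilon\in(0,1)$ there are $\sigma,\alpha_0>0$ with the following property. At both states, the policy with $\theta=1$ proposes an admissible move with probability above $1-\varepsilon$. Yet, started from $\theta=-1$, with probability at least $1-\varepsilon$ every iterate proposes an admissible move with probability below $\varepsilon$.*

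*Proof.* Let $j$ be the chosen coefficient multiplied by $\phi(s)$. At both states, $j$ is a rounded $\mathcal N(\theta,\sigma^2)$ variable. The penalties for $j=-2,-1,0,1,2$ are $2,1,2,0,1$. Let $c(\theta)$ be the mean penalty, let $p(\theta)=\Pr(j=1)$, and let $\nu$ be the $\mathcal N(0,\sigma^2)$ density. Then
$$c'(\theta)=-\nu(\theta+\tfrac32)+\nu(\theta+\tfrac12)-2\nu(\theta-\tfrac12)+\nu(\theta-\tfrac32),\qquad p'(\theta)=\nu(\theta-\tfrac12)-\nu(\theta-\tfrac32).$$
The mean actor direction is $-c'(\theta)-2\gamma\omega\phi(s)p'(\theta)$ if a rejected move leaves the state unchanged. It is $-c'(\theta)$ if rejected moves are resampled.

On $I=[-\frac34,-\frac12]$, the term $\nu(\theta+\frac12)$ dominates all the others uniformly as $\sigma\to0$. Choose $\sigma$ so small that the mean direction is negative on $I$, that $p(1)>1-\varepsilon$, and that $p<\varepsilon$ on $[-2,-\frac12]$.

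The update directions are bounded and $\sum_t t^{-4/3}<\infty$. So for small $\alpha_0$, every step has length at most $1/16$. By Doob's inequality, we may also arrange that the martingale part of the summed updates stays in $[-\frac1{16},\frac1{16}]$ with probability at least $1-\varepsilon$.

On that event, suppose that $\theta$ exceeds $-\frac12$ for the first time. Just after its last earlier visit below $-\frac34$, it was below $-\frac{11}{16}$. It then rose by more than $3/16$ through steps taken from points of $I$. These steps have negative drift, and their martingale part is at most $1/8$. This is a contradiction, so $\theta\le-\frac12$ forever. ∎

Even a nearly optimal rounded Gaussian can be a poor sampler. The next result covers every policy that draws its coefficients independently, including rounded Gaussians with diagonal covariance.

**Proposition D.2.** *Let $M=(1,1,1)$ and $s_0=(1,0,0)$. Take the lattice basis $(-2,3,-1)$, $(1,-2,1)$, with coefficients in $\{-3,\dots,3\}$. Suppose that at each state a policy draws the two coefficients independently and is rejected with probability at most $\varepsilon$. Then its Metropolis–Hastings chain for the uniform law has spectral gap at most $3\varepsilon/2$.*

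*Proof.* The fiber graph is a triangle. Relative to $s_0$, its points have coefficients $(0,0)$, $(1,1)$ and $(2,3)$. At each point, the two admissible moves $a,a'$ differ in both coefficients. Exchanging their second coefficients gives two distinct inadmissible moves $b,b'$. By independence,
$$\pi(a)\pi(a')=\pi(b)\pi(b')\le\varepsilon^2/4 .$$
So every vertex lies on an edge that the symmetric Metropolis–Hastings chain crosses with probability at most $\varepsilon/2$. There are at least two such edges, and they share a vertex. The chain leaves that vertex with probability at most $\varepsilon$. Its indicator function has Dirichlet form at most $\varepsilon/3$ and variance $2/9$. ∎

Finally, the condition $\kappa>0$ cannot be dropped from Theorem 4.1. Suppose that $\kappa=0$, $\omega_0=0$, and $\pi_{\theta_0}$ is optimal. Then every reward and every temporal difference is zero, so the parameters never change. Network (i) with one-hot $h$ and $\iota$ represents every table of logits. The initial policy can therefore be chosen to alternate between two points, and training never leaves them.
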